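# Lower Bounds on Approximation Schemes for Minimum Cost Multi-covering with Disks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Cost Multi-Covering (MCMC) problem asks for one disk around each of $m$ servers, so that each of $n$ clients lies in a prescribed number of disks and the sum of the $\alpha$-th powers of the radii is minimum. Huang, Feng, Wang and Xu gave a PTAS in every fixed dimension, with a polynomial in $1/\epsilon$ in the exponent. We ask how small this polynomial can be. For many planar packing and covering problems, shifting gives time $n^{O(1/\epsilon)}$. We show that, under the Exponential Time Hypothesis (ETH), MCMC with arbitrary demands is harder. In the plane with $\alpha=2$, no $(1+\epsilon)$-approximation runs in time $(n+m)^{O(\epsilon^{-c})}$ for any $c<6/5$. We also show that, for every fixed $\alpha>0$, MCMC is strongly NP-hard on a line, where ETH excludes every $c<1$. The bound for the line is tight among quasi-polynomial time schemes.

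## 1 Introduction

An instance $I$ of MCMC consists of $m$ *servers* and $n$ *clients* in $\mathbb R^d$, together with a *demand* $k(p)\in\{1,\dots,m\}$ for each client $p$. A solution gives each server $s$ one closed disk, centered at $s$ and of radius $r_s$, so that each client $p$ lies in at least $k(p)$ disks. Its cost is $\sum_s r_s^\alpha$ for a fixed $\alpha>0$. The problem models energy use in fault-tolerant wireless networks. For $d=\alpha=2$, it asks for minimum total area.

Huang, Feng, Wang and Xu [1] obtained a $(1+\epsilon)$-approximation with stated running time $n^{O(1)}m^{O(1/\epsilon)^{O(d/\alpha)}}$. Two things make the exponent grow with $1/\epsilon$. One is a shifted grid, as in other geometric schemes. The other is specific to large demands: the dynamic program divides each box into many sub-boxes and records how often each is covered. We show that a cost beyond that of shifting is unavoidable.

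### 1.1 Related Works

For unit demands, Lev-Tov and Peleg [2] solved the case $\alpha=1$ exactly on a line and gave a PTAS in the plane. Bilò et al. [3] gave a PTAS for $\alpha\ge1$. For larger demands, Abu-Affash et al. [4] studied total area, and Bhowmick, Varadarajan and Xue [5] found the first constant factor approximation.

The problem is NP-hard in the plane for $\alpha>1$, already with unit demands [3, 6]. We know of no earlier hardness result for $d=1$ or for $\alpha\le1$. If a server may own several disks, the problem on a line has an interval constraint matrix and is solved by linear programming (compare Liang et al. [7]). Here, as in [1, 5], each server owns one disk.

The shifting technique [8] leads to time $n^{O(1/\epsilon^{d-1})}$ for independent set, dominating set and piercing problems on unit balls. Conditional lower bounds of this form are due to Marx [9] in the plane, and to Cáceres, Kisfaludi-Bak and Odak [10] in every fixed dimension. These reductions lay a formula out on a grid. They give exponent $1/\epsilon$ in the plane and do not apply to a line.

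We borrow several ideas. Our intermediate problem is a form of numerical three-dimensional matching [11]. Chen and Hall [12] give a gap version of it with numbers of cubic magnitude, whereas we need almost linear magnitude. Behrend's sets [13] are a familiar tool in fine-grained reductions [14], and using them as digit sets to avoid approximate progressions appears in [15]. Routing constraints through a permutation network [16] is standard in PCP constructions [17]. Trades come from design theory [18]. Our planar analysis follows the test function approach of discrepancy theory [19].

### 1.2 Our Contributions and Main Ideas

In our instances all disks share a point, so shifting cannot separate them. The demands describe *slots*, which are the places where the disks should end on the left and on the right. A cheap solution must match almost every server with two slots that are symmetric about it. We encode a formula of size $N$ in this matching problem.

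On a line, we fit the slots into an interval at spacing $N^{-1-o(1)}$, and obtain a relative gap of the same order.

In the plane, a slot has both a position and a direction. We use about $N^{2/3}$ positions and $N^{1/3}$ directions, and put the clients in a strip of width about $N^{-1/3}$. In such a strip, tangent circles are almost interchangeable. Errors at different slots can now cancel, but only partly. We show that they leave an average error of about $N^{1/6}$ in the coverage, which gives a relative gap of about $N^{-5/6}$. Curvature could add a larger error than this. The reduction removes it by guessing a sublinear sample of the unknown solution.

Say that a deterministic $(1+\epsilon)$-approximation algorithm *has exponent $c$* if it runs in time $\exp(O(\epsilon^{-c}|I|^{o(1)}))$, where $|I|$ is the input length. This includes the running times $2^{O(\epsilon^{-c})}|I|^{O(1)}$, $|I|^{O(\epsilon^{-c})}$ and $\exp(\epsilon^{-c}\log^{O(1)}|I|)$.

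**Theorem 1.1.** *Assume ETH. For $d=2$ and $\alpha=2$, MCMC has no approximation scheme with exponent $c<6/5$.*

**Theorem 1.2.** *For $d=1$ and every fixed $\alpha>0$, MCMC is strongly NP-hard. Assuming ETH, it has no approximation scheme with exponent $c<1$.*

**Theorem 1.3.** *For $d=1$ and every fixed $\alpha>0$, a $(1+\epsilon)$-approximation can be found in time $|I|^{O(1)}(2m)^{O(\epsilon^{-1}\log(2m/\epsilon))}$. In particular, every exponent $c>1$ is attained.*

The lower bounds carry over to higher dimensions. Theorem 1.2 also shows that, under ETH, the constant hidden in the term $O(d/\alpha)$ of [1] must grow with $\alpha$. We do not know whether $6/5$ is optimal, whether it holds for $\alpha\ne2$, or whether Theorem 1.3 can be made polynomial for fixed $\epsilon$ with the same exponent.

## 2 Preliminaries

Asymptotic notation in the reductions refers to $N\to\infty$, and we write $[q]=\{1,\dots,q\}$.

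In every feasible solution of our instances, all radii are at least $1$. Moving the points by $N^{-2}$ and enlarging the radii to compensate therefore changes costs by a factor $1+O(N^{-2})$, which is far below our gaps. So we may use coincident servers and arbitrary rational coordinates. They can afterwards be moved to distinct points of a grid with inverse polynomial mesh.

Call a CNF formula *sparse* if each variable occurs at most twice positively, at most once negatively, and at most once in any clause. We use three known results. The first combines Dinur's quasi-linear PCP [20], the standard reductions to bounded occurrence [21], and the sparsification lemma [22].

**Fact 2.1.** *Consider sparse formulas with $N$ literal occurrences, two or three in each clause. It is NP-hard to distinguish satisfiable formulas (yes-instances) from those in which every assignment violates $\Omega(N)$ clauses (no-instances). Under ETH, this cannot be done in time $\exp(O(N^{1-\eta}))$ for any $\eta>0$.*

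**Fact 2.2** (Behrend [13]). *In time polynomial in $q$, one can find $p_1,\dots,p_q\in[L]$, with $L=q^{1+o(1)}$, such that $p_i+p_j=2p_l$ only if $i=j=l$.*

**Fact 2.3** (symmetrization and contraction [23]). *Let $\psi_j$ be finitely many independent random elements of a finite set of bounded measurable functions. Let $\varsigma_j$ be independent uniform signs. Then*
$$\mathbb E\sup_{\|g\|_1\le1}\sum_j\big(|\langle g,\psi_j\rangle|-\mathbb E|\langle g,\psi_j\rangle|\big)\le4\,\mathbb E\Big\|\sum_j\varsigma_j\psi_j\Big\|_\infty .$$

Put
$$J=3\lceil\sqrt{\log N}\,\rceil,\qquad q=\lceil N^{1/J}\rceil,\qquad D=\lceil\log N\rceil .$$
All three are $N^{o(1)}$, and $N\le q^J\le N^{1+o(1)}$. An *address* is a member of $[q]^J$. The *nodes* of a formula are its variables and clauses.

**Lemma 2.1.** *In Fact 2.1, we may instead take a sparse formula $\Phi$ with $O(JN)$ nodes and clauses of size two or three, in which every node has an address. Each address is used $O(J)$ times. The address of a clause differs in at most one coordinate from the address of each of its variables.*

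*Proof.* Give the variables distinct addresses, and do the same for the clauses. By König's theorem, the incidence graph is a union of three matchings. Extend each to a permutation of $[q]^J$.

Every such permutation is a product of $2J-1$ permutations that each change only one coordinate [16]. To see this, edge-color the $q$-regular bipartite multigraph that the permutation induces on the last $J-1$ coordinates. Change the first coordinate to the color, recurse within each color, and then correct the first coordinate.

An occurrence of a literal $\ell$ in a clause $K$ thus receives a path of addresses $v_0,\dots,v_{2J-1}$. Add variables $y_1,\dots,y_{2J-1}$ and the clauses $\ell\vee\neg y_1$ and $y_{i-1}\vee\neg y_i$ for $i\ge2$. Replace $\ell$ in $K$ by $y_{2J-1}$. Give address $v_i$ to $y_i$ and to the clause containing $\neg y_i$.

Satisfiability is preserved. If an assignment violates an original clause, it violates the modified clause or a clause on one of its paths. Hence the gap is preserved too. ∎

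### 2.1 Overview of Our Approach

1. We turn $\Phi$ into a system of triples, each consisting of a server, a left slot and a right slot (Section 3).
2. We give the system coordinates so that only the intended triples come close to fitting a disk (Section 4).
3. We turn the slots into demands on a line (Section 5) and in a thin strip (Section 6).
4. We match the bound for the line by dynamic programming (Section 7).

## 3 Trades and Triple Systems

**Definition 1.** A *trade* has 36 *elements*: servers $s_{ij}$, left slots $A_{j,\{i,l\}}$ and right slots $B_{i,\{j,l\}}$, for distinct $i,j,l\in[4]$. It has 24 *triples*
$$[i,j,l]=\big(s_{ij},\,A_{j,\{i,l\}},\,B_{i,\{j,l\}}\big).$$
The sign of $[i,j,l]$ is the sign of the permutation $(i,j,l,l')$ of $[4]$. The *ports* are the positive triples $[2,3,1]$ and $[3,4,1]$ and the negative triple $[2,4,1]$.

Call two triples adjacent if they share an element. This happens exactly when one permutation arises from the other by swapping its third entry with another entry, and then they share just one element. So each element lies in exactly two triples, which have opposite signs, and the ports are disjoint.

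*Deleting any set of ports leaves the adjacency graph connected.* Indeed, the permutations with $1$ in the first, second or fourth position form three 6-cycles. Every other permutation has a neighbor on each cycle, and $[3,2,1]$ is one that is never deleted.

**Definition 2.** The *system* of a sparse formula has one trade for each variable. Each occurrence of the variable receives its own port, of the same sign. All ports belonging to a clause $K$ are identified, element by element, into one *clause triple* $\tau_K$. The other triples, and the elements outside clause triples, are called *inner*.

For a vector $z$ indexed by triples, let $\partial z(e)=\sum_{\tau\ni e}z(\tau)$. Let $Q_i^+$ and $Q_i^-$ be the indicator vectors of the positive and negative triples of trade $i$, and put $Q_i=Q_i^+-Q_i^-$. Then $\partial Q_i=0$. For an integer vector $\xi$, define
$$z_\xi=\sum_i(Q_i^-+\xi_iQ_i)-\sum_K\mathbf 1_{\tau_K}.$$
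The *multiplicity* vector $\mu=\partial z_\xi$ does not depend on $\xi$. It equals $1$ on inner elements and $|K|-1$ on the elements of $\tau_K$.

On the inner triples of trade $i$, the vector $z_\xi$ takes the values $\xi_i$ and $1-\xi_i$. If the variables of $K$ have Boolean values, then $z_\xi(\tau_K)$ is the number of true literals in $K$ minus one. Thus $z_\xi\ge0$ exactly when $\xi$ is a satisfying assignment. We need a robust form of this statement.

**Lemma 3.1.** *In the system of any sparse formula, every integer vector $y$ admits integers $\xi_i$ with $\|y-\sum_i\xi_iQ_i\|_1\le49\|\partial y\|_1$.*

*Proof.* Choose an inner triple $\tau_i$ in each trade, and set $\xi_i=Q_i(\tau_i)y(\tau_i)$. Let $y'=y-\sum_i\xi_iQ_i$.

If two inner triples of trade $i$ share an element $e$, then $e$ is inner, and their values of $Q_i(\tau)y(\tau)$ differ by $|\partial y(e)|$. By connectivity, each inner triple $\tau$ of the trade satisfies $|y'(\tau)|\le\sum_e|\partial y(e)|$, summed over the inner elements of that trade. So the inner triples contribute at most $24\|\partial y\|_1$ to $\|y'\|_1$.

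The server $s$ of a clause triple $\tau_K$ lies in no other clause triple. Since $\partial y'=\partial y$, we have
$$|y'(\tau_K)|\le|\partial y(s)|+\sum_{\text{inner }\tau\ni s}|y'(\tau)|.$$
So the clause triples contribute at most $25\|\partial y\|_1$. ∎

**Corollary 3.1.** *If $z\ge0$ is an integer vector, then some assignment violates only $O(\|\partial z-\mu\|_1)$ clauses.*

*Proof.* Apply Lemma 3.1 to $z-z_0$. The resulting $z_\xi$ has at most $49\|\partial z-\mu\|_1$ negative entries. Each $\xi_i\notin\{0,1\}$ causes a negative entry, and so does each violated clause whose variables are all Boolean. Reset the non-Boolean values arbitrarily. Each of them affects at most three clauses. ∎

## 4 Realization of the Triple System

A server will have coordinates $(x,h)$ and a slot will have coordinates $(x,t)$. A triple $(s,A,B)$ *fits with half-chord $\rho$* if
$$x_A=x_s-\rho,\qquad x_B=x_s+\rho,\qquad t_A=t_B=h_s/\rho .$$
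This says that a circle centered at $(x_s,h_s)$ crosses the horizontal axis at $x_A$ and $x_B$, with tangents $X=x_A-t_AY$ and $X=x_B+t_BY$. For any server, left slot and right slot, put
$$\operatorname{err}(s,A,B)=|x_A+x_B-2x_s| .$$

Given parameters $X,H,\rho_1,\dots,\rho_4$, we place a trade as follows:
$$
\begin{aligned}
s_{ij}&=\big(X+\rho_j-\rho_i,\ H/(\rho_i\rho_j)\big),\\
A_{j,\{i,l\}}&=\big(X+\rho_j-\rho_i-\rho_l,\ H/(\rho_i\rho_j\rho_l)\big),\\
B_{i,\{j,l\}}&=\big(X+\rho_j+\rho_l-\rho_i,\ H/(\rho_i\rho_j\rho_l)\big).
\end{aligned}\tag{4.1}
$$
Then $[i,j,l]$ fits with half-chord $\rho_l$. The triples $[i,j,l]$ and $[j,i,l]$ have opposite signs and equal half-chords. Writing $\rho_\tau$ for the half-chord of $\tau$, we get
$$\sum_\tau Q(\tau)\,e(\rho_\tau)=0\qquad\text{for every function }e.\tag{4.2}$$

### 4.1 The Template

We first insert *wires* into $\Phi$. For each occurrence of a literal $\ell$ in a clause $K$, add a variable $f$ and the clause $\ell\vee f$, and replace $\ell$ in $K$ by $\neg f$. As in Lemma 2.1, this preserves satisfiability and the gap. Let $\mathcal H$ be the system of the resulting formula.

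In the trade of a wire, port $[2,3,1]$ is identified with the port of $\ell$, and port $[2,4,1]$ is $\tau_K$. We have $\mu\in\{1,2\}$. Counted with multiplicity, $\mathcal H$ has the same number $m=O(JN)$ of servers, of left slots and of right slots. From now on, "node" refers only to the nodes of $\Phi$.

Give each node an *index* of size $O(J)$ that distinguishes it from the other nodes with its address. Also give it an arbitrary *label* in $[D]$. Labels will matter only in Section 6.

The *type* of a clause consists of its index and label. The *type* of a variable consists of its index, its label, the set of ports it uses, and two items for each of these ports:

- the type of the clause at the other end of the wire;
- the change from the variable's address to that clause's address, given as "none" or as a coordinate with its old and new values.

There are $(JDq)^{O(1)}=N^{o(1)}$ possible types. The *template* is the system with one trade for each possible variable type, one wire for each port that the type uses, and one clause triple for each clause type, identified as above. It is the system of a sparse formula with long clauses, so Lemma 3.1 applies to it. It does not depend on the labeling. Every element and triple of $\mathcal H$ has a natural *image* in the template.

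We place the template using the following free parameters.

| Object | Free parameters | Nominal values |
|---|---|---|
| shared by all trades | $\rho_1$ | $10$ |
| variable type $a$ | $X_a,\ H_a,\ \rho_{a,2},\ \rho_{a,3},\ \rho_{a,4}$ | $0,\ 1100,\ 10,\ 10,\ 10$ |
| clause type $b$ | server position $(X_b,H_b)$ | $(1,10)$ |
| wire $f$ | $y_f$ | $10$ |

Suppose that wire $f$ leads from a port with server $(X_P,H_P)$ to clause type $b$. Put
$$z_f=\frac{(X_b-X_P)H_b}{H_P-H_b},\tag{4.3}$$
and place its trade with
$$\rho_2=y_f,\quad \rho_3=z_f,\quad \rho_4=z_f+X_b-X_P,\quad X=X_P+y_f-z_f,\quad H=H_Py_fz_f .$$
Then $s_{23}=(X_P,H_P)$ and $s_{24}=(X_b,H_b)$. All ports have half-chord $\rho_1$, so identified elements receive equal coordinates.

At the nominal values, $z_f=10$ and $\rho_4=11$. Servers then have $|x|\le1$ and $h\in\{10,11\}$, and slots have $|x|\in[9,11]$ and $t\in\{1,1.1\}$.

**Lemma 4.1.** *In polynomial time, one can choose rational parameters within any prescribed constant distance of the nominal values so that the following holds for some $\sigma_0=N^{-o(1)}$. The $x$-coordinates of distinct template elements differ by at least $\sigma_0$, and $\operatorname{err}(s,A,B)\ge\sigma_0$ unless $(s,A,B)$ is a template triple.*

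*Proof.* First regard the $z_f$ as independent variables, so that every $x$-coordinate is a linear form.

Call an element *new* if it is an inner element of a wire, and *old* otherwise. The form of an old element contains exactly one of the variables $X_a,X_b$, with coefficient $1$, and no $y_f$ or $z_f$. Its $\rho$-coefficients sum to $0$, $-1$ or $1$ for a server, left slot or right slot, respectively.

An element $X+\sum_ic_i\rho_i$ of wire $f$ has coefficient $1+c_2$ on $y_f$ and coefficient $c_3+c_4-1$ on $z_f$. Both vanish only for the six elements of the two ports that the wire uses. So the forms involving $y_f$ or $z_f$ are exactly those of the new elements of $f$. Within each trade, the forms $X,\rho_1,\dots,\rho_4$ are linearly independent. It follows that distinct elements have distinct forms.

Suppose that $x_A+x_B=2x_s$ holds identically. We claim that the three elements lie in one trade or one clause triple. If all are old, they must contain the same variable $X_a$ or $X_b$, and the claim follows.

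Otherwise one of them is new in some wire $f$. Then at least two are, since $y_f$ and $z_f$ must cancel. The third form therefore lies in the span of $y_f,z_f,\rho_1,X_P,X_b$. If the third element is not new in $f$, it is old, and its form is $X_P+c\rho_1$ or $X_b+c\rho_1$. Here $c$ is $0$, $-1$ or $1$ according to its kind. So it belongs to a port of $f$, which proves the claim.

Within a trade, the identity reads
$$(\rho_j-\rho_i-\rho_l)+(\rho_{j'}+\rho_{l'}-\rho_{i'})=2(\rho_{j''}-\rho_{i''}).$$
Both brackets on the left must contain $\rho_{j''}-\rho_{i''}$, and their remaining terms must cancel. Thus $(s,A,B)$ is a triple.

We now have $N^{o(1)}$ nonzero linear forms to keep away from zero. Substitute (4.3), where $H_P=H_a/(\rho_{a,i}\rho_{a,j})$. Then $z_f$ has a pole along the irreducible hypersurface $H_a=H_b\rho_{a,i}\rho_{a,j}$. These hypersurfaces differ for different wires, because the three ports use different pairs $\{i,j\}$. So every form becomes a nonzero rational function. Its numerator and denominator are integer polynomials of bounded degree, and its denominator is $O(1)$ near the nominal values.

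Let $G$ be a sufficiently large constant times the number of forms. Fix the parameters one at a time to multiples of $1/G$ near their nominal values, keeping every numerator a nonzero polynomial. Each numerator excludes only $O(1)$ values at each step, so this is possible. In the end, every form has absolute value at least $G^{-O(1)}$. ∎

### 4.2 From the Template to the System

Write $J=J_1+J_2$. We use $J_2=0$ for the line and $J_2=J/3$ for the plane. With the integers $p_i$ of Fact 2.2, define
$$\beta(v)=\sum_{i=1}^{J_1}p_{v_i}(8L)^{-i},\qquad u(v)=\sum_{i=1}^{J_2}(v_{J_1+i}-1)\,q^{i-1},$$
$$M=(8L)^{J_1}=N^{J_1/J+o(1)},\qquad T=q^{J_2}=N^{J_2/J+o(1)}.$$
Thus $0\le\beta(v)<1$ and $0\le u(v)<T$.

**Lemma 4.2.** *If $v,v',v''$ do not all agree in their first $J_1$ coordinates, then*
$$|\beta(v)+\beta(v')-2\beta(v'')|\ge\max\Big(\frac1{2M},\ \frac{|\beta(v)-\beta(v')|}{4L}\Big).$$

*Proof.* Let $i$ be the first coordinate where they do not all agree. It contributes at least $(8L)^{-i}$ in absolute value, while all later coordinates together contribute at most half of that. Moreover, $|\beta(v)-\beta(v')|\le2L(8L)^{-i}$. ∎

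Let $\sigma$ be a sufficiently small constant multiple of $\sigma_0$, and put
$$\Pi_v(x,y)=\big(x+\sigma\beta(v),\ (1+\sigma/T)^{u(v)}y\big).$$
These maps commute, and they preserve fitting and half-chords.

If a wire leads from address $v$ to address $v'$, the address change recorded in its type determines $\Pi_{v'}\Pi_v^{-1}$. We recompute each template wire with the target $\Pi_{v'}\Pi_v^{-1}(X_b,H_b)$ in place of $(X_b,H_b)$.

A clause $K$ of $\Phi$ *owns* the elements of $\tau_K$. A variable of $\Phi$ owns all other elements of its trade and its wires. We place each element of $\mathcal H$ by applying $\Pi_v$ to its image, where $v$ is the address of its owner. Because of the recomputation, every wire ends exactly at its clause triple. Every coordinate is within $O(\sigma)$ of its value in Lemma 4.1, and hence within $\sigma_0/8$ of it.

**Lemma 4.3.** *The placement is computable in polynomial time, and it has the following properties for some $\Lambda=N^{o(1)}$.*

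1. *Every triple fits, with a half-chord that depends only on its image. Servers have $|x|\le2$ and $9\le h\le12$. Slots have $8.5\le|x|\le11.5$ and $1/2\le t\le2$.*
2. *The slots occupy distinct members of a set $\mathcal P$ of pairs $(x,t)$ in these ranges, and $\mathcal P$ does not depend on the labeling. Two distinct members either have $|x-x'|\ge1/(\Lambda M)$, or have $x=x'$ and $|t-t'|\ge1/(\Lambda T)$.*
3. *A given member of $\mathcal P$ can be occupied only if one particular node has one particular label. The position of a slot depends on the labels of at most four nodes, and the label of a node affects $O(1)$ slots.*

*For any server $s$, left slot $A$ and right slot $B$, put $\rho=(x_B-x_A)/2$.*

4. *If $\operatorname{err}(s,A,B)<1/\Lambda$, then their images form a template triple $\bar\tau$, and $|\rho-\rho_{\bar\tau}|\le\Lambda\operatorname{err}(s,A,B)$.*
5. *Suppose that $\operatorname{err}(s,A,B)<1/(\Lambda M)$. If $J_2=0$, or if both $t_A$ and $t_B$ are within $1/(\Lambda T)$ of $h_s/\rho$, then $(s,A,B)$ is a triple of $\mathcal H$.*

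*Proof.* Take $\Lambda$ to be a large constant times $L/\sigma$. Property 1 holds by construction.

Let $\mathcal P$ consist of all maps $\Pi_v$ applied to all template slots. Its separation follows from Lemma 4.1 and the definitions of $\beta$ and $u$. A member of $\mathcal P$ determines the template slot and the owner's address, and hence the owner and its label. The type of a variable involves only its own label and those of its clauses. This proves Properties 2 and 3.

If $\operatorname{err}(s,A,B)<1/\Lambda$, then the images have error less than $\sigma_0$ in the coordinates of Lemma 4.1. So they form a template triple $\bar\tau$. We attach an address to each of the three elements, in one of two ways.

- If the three owners have the same type, we use their addresses.
- Otherwise $\bar\tau$ lies in a wire, one element is owned by a clause, and the other two are owned by variables of one type. For the first element we use the address of its clause. For the other two we use the addresses of the clauses at which the corresponding wires end.

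In both cases, the three elements arise from a single fitting triple, of half-chord $\rho_{\bar\tau}$, by maps $\Pi_{v_s},\Pi_{v_A},\Pi_{v_B}$. If the three addresses are equal, the elements form a triple of $\mathcal H$. This is because a type and an address determine a node, and the recorded address change can be undone. Now
$$\operatorname{err}=\sigma|\beta(v_A)+\beta(v_B)-2\beta(v_s)|,\qquad|\rho-\rho_{\bar\tau}|=\tfrac\sigma2|\beta(v_A)-\beta(v_B)| .$$
Lemma 4.2 gives Property 4.

Under the hypothesis of Property 5, Lemma 4.2 shows that the addresses agree in their first $J_1$ coordinates. This settles the case $J_2=0$. In general it gives $\rho=\rho_{\bar\tau}$, and so
$$t_A=(1+\sigma/T)^{u(v_A)-u(v_s)}\,h_s/\rho .$$
The hypothesis on $t_A$ forces $u(v_A)=u(v_s)$. The same holds for $B$, so the three addresses are equal. ∎

## 5 Lower Bound on the Line

Take $J_2=0$ and any labeling, so that $M=N^{1+o(1)}$. Let $R$ be $\Lambda$ times a large constant depending on $\alpha$.

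Put $\mu(s)$ servers at $x_s$ for each server $s$ of $\mathcal H$. For each left slot $A$, put a client at $x_A-R$ whose demand is the total multiplicity of the left slots with $x\le x_A$. For each right slot $B$, put a client at $x_B+R$ whose demand is the total multiplicity of the right slots with $x\ge x_B$. Define
$$\mathrm{Cost}_0=\sum_\tau z_0(\tau)(R+\rho_\tau)^\alpha=\Theta(mR^\alpha).$$

**Lemma 5.1.** *A yes-instance has a solution of cost $\mathrm{Cost}_0$. For a no-instance, every solution costs at least $(1+N^{-1-o(1)})\,\mathrm{Cost}_0$.*

*Proof.* For a satisfying assignment $\xi$, take $z_\xi(\tau)$ copies of the interval $[x_A-R,\,x_B+R]$ for each triple $\tau=(s,A,B)$. This is feasible because $\partial z_\xi=\mu$. Its cost is $\mathrm{Cost}_0$ by (4.2).

Now consider any solution. The demands force its $i$-th smallest left endpoint to be at most the $i$-th smallest value of $x_A-R$, counted with multiplicity. The symmetric statement holds on the right. We can therefore match the $m$ servers to left slots $A(s)$ and right slots $B(s)$, using each slot $\lambda$ exactly $\mu(\lambda)$ times, so that
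$$r_s\ge R+\max\big(x_s-x_{A(s)},\ x_{B(s)}-x_s\big)=R+\rho_s+\tfrac12\operatorname{err}_s .$$
Here $\rho_s=(x_{B(s)}-x_{A(s)})/2$ and $\operatorname{err}_s=\operatorname{err}(s,A(s),B(s))$. Put $\mathcal E=\sum_s\operatorname{err}_s$.

Write
$$\frac{(R+\rho)^\alpha}{\alpha R^{\alpha-1}}=\frac R\alpha+\rho+e(\rho).$$
On $[0,20]$, both $|e|$ and $|e'|$ are $O(1/R)$, so the left side has derivative at least $1/2$. Also $\sum_s\rho_s=\sum_\tau z_0(\tau)\rho_\tau$, since both sides depend only on the slot multiplicities. Therefore
$$\frac{\mathrm{Cost}-\mathrm{Cost}_0}{\alpha R^{\alpha-1}}\ge\frac{\mathcal E}4-\Big|\sum_se(\rho_s)-\sum_\tau z_0(\tau)e(\rho_\tau)\Big|.\tag{5.1}$$

At most $\Lambda\mathcal E$ servers have $\operatorname{err}_s\ge1/\Lambda$. By Lemma 4.3(4), every other server determines a template triple whose half-chord is within $\Lambda\operatorname{err}_s$ of $\rho_s$. Let $\bar z$ count these template triples. Then
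$$\Big|\sum_se(\rho_s)-\sum_{\bar\tau}\bar z(\bar\tau)e(\rho_{\bar\tau})\Big|=O(\Lambda\mathcal E/R).$$

Let $\bar z_0$ be obtained by summing $z_0$ over triples with the same image. Then $\|\partial(\bar z-\bar z_0)\|_1\le3\Lambda\mathcal E$. By Lemma 3.1, the vector $\bar z-\bar z_0$ is a combination of template trades plus a vector of norm $O(\Lambda\mathcal E)$. By (4.2), the trades contribute nothing to the sum of $e$. So the last term of (5.1) is $O(\Lambda\mathcal E/R)$. By the choice of $R$, the right side of (5.1) is at least $\mathcal E/8$.

Finally, let $z$ count those $(s,A(s),B(s))$ that are triples of $\mathcal H$. Then $\|\partial z-\mu\|_1$ is three times the number of remaining servers. For a no-instance, this number is $\Omega(N)$ by Corollary 3.1. Each remaining server has $\operatorname{err}_s\ge1/(\Lambda M)$ by Lemma 4.3(5). The relative excess over $\mathrm{Cost}_0$ is thus
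$$\Omega\Big(\frac{N}{\Lambda M\cdot mR}\Big)=N^{-1-o(1)}.\qquad∎$$

*Proof of Theorem 1.2.* The reduction takes polynomial time. After the rounding described in Section 2 and a rescaling, all coordinates are polynomially bounded integers. This proves strong NP-hardness. A scheme with exponent $c<1$, run with a suitable $\epsilon=N^{-1-o(1)}$, would separate yes-instances from no-instances in time $\exp(N^{c+o(1)})$. Under ETH this contradicts Fact 2.1. ∎

## 6 Lower Bound in the Plane

Let $\alpha=2$ and $J_2=J/3$, so that $M=N^{2/3+o(1)}$ and $T=N^{1/3+o(1)}$. Fix $0<\eta<1/100$ and put
$$w=N^{-1/3-8\eta},\quad\delta=N^{-2/3-9\eta},\quad\theta=N^{-\eta},\quad\Gamma=N^{1/6-13\eta/2},\quad\epsilon=N^{-5/6-7\eta}.$$
We round these numbers to powers of two, which affects only constants. Note that $m/D=o(N)$.

All functions below are defined on the strip $\mathbb R\times[0,w]$. Norms and inner products refer to the measure $dX\,dY/w$.

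### 6.1 Test Functions

A *curve* is a smooth function $\gamma:[0,w]\to\mathbb R$ whose first three derivatives are bounded by a fixed, sufficiently large constant. Let $U_\gamma$ be the indicator function of $\{X\le\gamma(Y)\}$. A function has *weight* at most $W$ if it equals some finite sum $\sum_ic_iU_{\gamma_i}$ almost everywhere, with $\sum_i|c_i|\le W$.

We identify $\lambda=(x,t)\in\mathcal P$ with the line $\ell_\lambda(Y)=x+\operatorname{sgn}(x)\,tY$, and define
$$\operatorname{dist}(\gamma,\lambda)=\delta^{-1}\max\big(|\gamma(0)-\ell_\lambda(0)|,\ w|\gamma'(0)-\ell_\lambda'(0)|\big).$$
Say that $\gamma$ is *near* $\lambda$ if this distance is at most $D$. By Lemma 4.3(2), the members of $\mathcal P$ are at mutual distance at least $N^{\eta-o(1)}>2D$. So a curve is near at most one of them.

Fix a smooth function $\phi$, supported in $[-1,1]$, with $|\phi''|\le\phi''(0)=1$. Any nonzero smooth bump function can be translated and rescaled to satisfy this. Fix also a smooth $\chi\ge0$ with integral $1$ and compact support in $(1/2,1)$. Define
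$$\psi_\lambda(X,Y)=\delta^{-1}\,\phi'''\Big(\frac{X-\ell_\lambda(Y)}\delta\Big)\,\chi(Y/w).$$

**Lemma 6.1.** *Let $\Delta=\operatorname{dist}(\gamma,\lambda)$. Then $|\langle U_\gamma,\psi_\lambda\rangle|\le\min(1,O(\Delta^{-3}))$. If $\Delta=0$, the inner product is $1-O(N^{-7\eta})$. For every curve $\gamma$,*
$$\sum_{\lambda\in\mathcal P:\ \gamma\text{ is not near }\lambda}|\langle U_\gamma,\psi_\lambda\rangle|=O(1/D).$$

*Proof.* Put $f(y)=(\gamma(wy)-\ell_\lambda(wy))/\delta$. Integrating over $X$ gives
$$\langle U_\gamma,\psi_\lambda\rangle=\int_0^1\phi''(f(y))\,\chi(y)\,dy,$$
which has absolute value at most $1$. We have $\Delta=\max(|f(0)|,|f'(0)|)$, and both $f''$ and $f'''$ are $O(w^2/\delta)=O(N^{-7\eta})$. If $\Delta=0$, then $f=O(N^{-7\eta})$, which proves the second assertion.

Suppose that $\Delta\ge10$. The integral vanishes unless $|f|\le1$ somewhere on $[0,1]$. In that case $|f'(0)|\ge\Delta-2$, so $|f'|\ge\Delta/2$ throughout $[0,1]$. Two integrations by parts turn the integral into
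$$\int_0^1\phi(f)\,\Big(\frac{(\chi/f')'}{f'}\Big)'\,dy .$$
The integrand is $O(\Delta^{-2})$, and it is supported on an interval of length $O(1/\Delta)$. This proves the first assertion.

The members of $\mathcal P$ are separated points in a two-dimensional normed space, so $O(4^j)$ of them lie within distance $2^j$ of $\gamma$. Summing over dyadic ranges of $\Delta>D$ gives the last assertion. ∎

We now use the labels. A *seed* is a member of $[D]^{\lceil N^{1-\eta}\rceil}$. Distribute the nodes evenly among its coordinates, once and for all. A seed gives each node the value of its coordinate as a label.

**Lemma 6.2.** *There is a seed for which every integrable function $g$ of weight at most $W$ satisfies*
$$\sum_{\lambda\text{ a slot of }\mathcal H}|\langle g,\psi_\lambda\rangle|\le O(W/D)+N^{5/6+6\eta+o(1)}\,\|g\|_1 .$$

*Proof.* Choose the seed uniformly at random, and let $\lambda_j\in\mathcal P$ be the position of the $j$-th slot. By Lemma 4.3(3), each member of $\mathcal P$ is occupied with probability at most $1/D$. For each fixed $g$ of weight at most $W$, Lemma 6.1 gives
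$$\sum_j\mathbb E|\langle g,\psi_{\lambda_j}\rangle|\le\frac1D\sum_{\lambda\in\mathcal P}|\langle g,\psi_\lambda\rangle|=O(W/D).$$
It therefore suffices to show that $\mathbb EZ\le N^{5/6+6\eta+o(1)}$, where
$$Z=\sup_{\|g\|_1\le1}\sum_j\big(|\langle g,\psi_{\lambda_j}\rangle|-\mathbb E|\langle g,\psi_{\lambda_j}\rangle|\big).$$

Each slot depends on at most four coordinates of the seed, and each coordinate affects $N^{\eta+o(1)}$ slots. Greedy coloring splits the slots into $N^{\eta+o(1)}$ groups, so that slots in one group depend on disjoint sets of coordinates. Their positions are then independent. By Fact 2.3, a group contributes at most $4\,\mathbb E\|\sum_j\varsigma_j\psi_{\lambda_j}\|_\infty$ to $\mathbb EZ$, with the sum taken over the group.

We next bound the overlap of the test functions. If $\psi_\lambda(X,Y)\ne0$, then $Y\ge w/2$ and $|X-\ell_\lambda(Y)|\le\delta$. In particular $|x_\lambda-X|=O(w)$, which leaves $O(\Lambda Mw)$ possible values of $x_\lambda$. Two members of $\mathcal P$ with the same $x$ have lines that are at least $w/(2\Lambda T)>2\delta$ apart at height $Y$. So at any point, only $O(\Lambda Mw)=N^{1/3-8\eta+o(1)}$ test functions are nonzero.

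Each test function is $O(1/\delta)$. The signed sum has bounded support and a polynomially bounded Lipschitz constant. Hoeffding's inequality and a union bound over a net of polynomial size give
$$\mathbb E\Big\|\sum_j\varsigma_j\psi_{\lambda_j}\Big\|_\infty=O\big(\delta^{-1}\sqrt{\Lambda Mw\log N}\big)=N^{5/6+5\eta+o(1)}.$$
Summing over the groups completes the proof. ∎

### 6.2 The Reduction

Fix a seed, and put $\mu(s)$ servers at $(x_s,h_s)$ for each server $s$ of $\mathcal H$.

A triple $\tau=(s,A,B)$ defines the disk centered at $s$ whose boundary passes through $(x_A,0)$ and $(x_B,0)$. Inside the strip, this disk lies in the trapezoid
$$V_\tau=\{\ell_A(Y)\le X\le\ell_B(Y)\}.$$
Let $C_\tau$ be the part of $V_\tau$ outside the disk. The two lines are tangent to the disk, so $C_\tau$ has measure $O(w^2)$.

A *guess* is a multiset $\mathcal G$ of at most $2\theta m$ triples. Define
$$F=\sum_\tau z_0(\tau)\mathbf 1_{V_\tau}-\theta^{-1}\sum_{\tau\in\mathcal G}\mathbf 1_{C_\tau},\qquad\nu=\sum_\tau\mathbf 1_{C_\tau},\qquad E=\theta^{-1}D\sqrt\nu .$$
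Here $F$ is an estimate of the coverage of the intended solution, and $E$ is a margin of error. The first sum in $F$ depends only on the slot multiplicities, so it is unchanged if $z_0$ is replaced by any $z_\xi$.

We have $F\le m$ everywhere. For $|X|\le7$ we have $F=m$ and $E=0$, and for $|X|>12$ both functions vanish. By Cauchy–Schwarz,
$$\|E\|_1=O\big(\theta^{-1}D\sqrt{mw^2}\big)=N^{1/6-7\eta+o(1)}=o(\Gamma).\tag{6.1}$$

Take a grid on $[-12,12]\times[0,w]$ whose mesh $\zeta$ is a power of two close to $N^{-10}$. Each grid point $p$ becomes a client with demand $\lceil F(p)-E(p)\rceil$, provided that this number is positive.

The clients $(\pm7,0)$ have demand $m$. So every disk in a feasible solution has half-chord $\rho_s\ge7$ on the horizontal axis, and it contains $[-7,7]\times[0,w]$. Its two boundary arcs
$$Y\mapsto x_s\pm\sqrt{\rho_s^2+2h_sY-Y^2}$$
are curves in the sense of Section 6.1.

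The integral of $|X|$ along the chord at height $Y$ equals $x_s^2+r_s^2-(h_s-Y)^2$. Let $\operatorname{cov}(p)$ be the number of disks of the solution that contain $p$. Averaging over $Y$ gives
$$\mathrm{Cost}=\langle\operatorname{cov},|X|\rangle+c_0,\qquad c_0=\sum_s\Big(\frac1w\int_0^w(h_s-Y)^2\,dY-x_s^2\Big).\tag{6.2}$$
This identity is where we use $\alpha=2$. Put $\mathrm{Cost}_F=\langle F,|X|\rangle+c_0$. The same chord formula shows that $\mathrm{Cost}_F$ is rational and computable in polynomial time.

**Algorithm 1** Decide($\Phi$)

1. For every seed and every guess, build the instance above and compute a $(1+\epsilon)$-approximate solution.
2. Call the guess *successful* for the seed if this solution costs at most $\mathrm{Cost}_F+\Gamma$.
3. Accept if every seed has a successful guess. Otherwise reject.

### 6.3 Correctness Analysis

**Lemma 6.3.** *Algorithm 1 accepts every yes-instance.*

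*Proof.* Fix a seed and a satisfying assignment $\xi$. Take $z_\xi(\tau)\le2$ copies of the disk of each triple $\tau$. This gives one disk per server, with coverage
$$\operatorname{cov}^*=\sum_\tau z_0(\tau)\mathbf 1_{V_\tau}-\sum_\tau z_\xi(\tau)\mathbf 1_{C_\tau}.$$

Form $\mathcal G$ by keeping each of these $m$ copies independently with probability $\theta$. At any point $p$, we have $\mathbb EF(p)=\operatorname{cov}^*(p)$, and at most $2\nu(p)$ of the random choices affect $F(p)$. Hoeffding's inequality gives
$$\Pr\big[\,|F(p)-\operatorname{cov}^*(p)|>E(p)\,\big]\le2e^{-D^2}.$$
The circles and tangent lines of all triples form an arrangement with $O(m^2)$ faces, edges and vertices. All the functions involved are constant on each of these. Also, $|\mathcal G|\le2\theta m$ with probability at least $1/2$. Hence some guess satisfies $|F-\operatorname{cov}^*|\le E$ everywhere.

For this guess, the chosen disks are feasible. By (6.1) and (6.2), they cost at most $\mathrm{Cost}_F+12\|E\|_1=\mathrm{Cost}_F+o(\Gamma)$. Their cost is $O(m)$, and $\epsilon m=o(\Gamma)$. So the guess is successful. ∎

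**Lemma 6.4.** *Algorithm 1 rejects every no-instance.*

*Proof.* Take the seed of Lemma 6.2. Suppose that, for some guess, there is a feasible solution of cost at most $\mathrm{Cost}_F+\Gamma$. Put $g=\operatorname{cov}-F$. This function has weight $O(m)$, because $\theta^{-1}|\mathcal G|\le2m$.

*Step 1: $g$ has small norm.* Consider the $O(m)$ curves that bound the disks of the solution, the disks of the triples and the trapezoids. Each meets $O(1)$ grid cells in every row. So the closed cells that they meet have total measure $O(m\zeta)$, and there $g\ge-m$. On every other cell, $\operatorname{cov}$, $F$ and $E$ are constant, so feasibility gives $g\ge-E$. For $|X|>12$ we have $g\ge0$. Hence the negative part of $g$ satisfies
$$\|g_-\|_1\le\|E\|_1+O(m^2\zeta)=o(\Gamma).$$
Since $g=0$ for $|X|\le7$, identity (6.2) gives
$$\|g\|_1\le\langle|g|,|X|\rangle=\langle g,|X|\rangle+2\langle g_-,|X|\rangle\le\Gamma+o(\Gamma).$$
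From here on, sums over $\lambda$ range over the slots of $\mathcal H$. By Lemma 6.2,
$$\sum_\lambda|\langle g,\psi_\lambda\rangle|\le O(m/D)+N^{1-\eta/2+o(1)}=o(N).\tag{6.3}$$

*Step 2: the slots are used with almost the right multiplicities.* The function $F$ is a combination, of total weight $O(m)$, of curves that are each at distance $0$ from a slot. At a slot $\lambda$, the coefficients sum to $\operatorname{sgn}(x_\lambda)\mu(\lambda)$. This is because each $C_\tau$ contributes a line and a tangent arc with opposite coefficients. Lemma 6.1 gives
$$\sum_\lambda\big|\langle F,\psi_\lambda\rangle-\operatorname{sgn}(x_\lambda)\mu(\lambda)\big|=O(mN^{-7\eta}+m/D)=o(N).\tag{6.4}$$

Let $n_\lambda$ be the number of arcs of the solution that are near $\lambda$. Lemma 6.1 also gives
$$\sum_\lambda\big(|\langle\operatorname{cov},\psi_\lambda\rangle|-n_\lambda\big)_+=O(m/D)=o(N).\tag{6.5}$$
Together, (6.3), (6.4) and (6.5) yield $\sum_\lambda(\mu(\lambda)-n_\lambda)_+=o(N)$. Since $\sum_\lambda n_\lambda\le2m=\sum_\lambda\mu(\lambda)$, it follows that
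$$\sum_\lambda|n_\lambda-\mu(\lambda)|=o(N).\tag{6.6}$$

*Step 3: almost every server uses a triple.* By (6.6), all but $o(N)$ servers $s$ have their left arc near a left slot $A$ and their right arc near a right slot $B$. For such a server,
$$|x_s-\rho_s-x_A|,\ |x_s+\rho_s-x_B|\le D\delta,\qquad|t_A-h_s/\rho_s|,\ |t_B-h_s/\rho_s|\le D\delta/w .$$
Thus $\operatorname{err}(s,A,B)\le2D\delta<1/(\Lambda M)$. The number $\rho=(x_B-x_A)/2$ is within $D\delta$ of $\rho_s$. So $t_A$ and $t_B$ are within $O(D\delta/w)<1/(\Lambda T)$ of $h_s/\rho$. By Lemma 4.3(5), $(s,A,B)$ is a triple of $\mathcal H$.

Let $z$ count these triples. Only $o(N)$ servers were left out, so (6.6) gives $\|\partial z-\mu\|_1=o(N)$. By Corollary 3.1, some assignment violates $o(N)$ clauses. This is impossible for a no-instance. ∎

### 6.4 Time Complexity Analysis

*Proof of Theorem 1.1.* Suppose that there is a scheme with exponent $c<6/5$. Choose $\eta$ so small that $c(5/6+7\eta)<1-\eta$.

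There are $\exp(N^{1-\eta+o(1)})$ pairs of a seed and a guess. Each instance has polynomial length and is built in polynomial time. Each call to the scheme takes time
$$\exp\big(\epsilon^{-c}N^{o(1)}\big)\le\exp\big(N^{1-\eta+o(1)}\big).$$
By Lemmas 6.3 and 6.4, Algorithm 1 therefore separates yes-instances from no-instances in time $\exp(N^{1-\eta+o(1)})$. Under ETH this contradicts Fact 2.1. ∎

## 7 Matching the Bound on the Line via Dynamic Programming

As in [1], we round disks to a grid at their own scale and store only counts. On a line, it is enough to count endpoints.

Let $0<\epsilon\le1$. The largest radius $r^*$ of an optimal solution is a distance between a client and a server, so we can try all its possible values. The case $r^*=0$ is trivial. A *scale* is an integer $j$ with
$$\tfrac12r^*(\epsilon/m)^{1/\alpha}<2^j\le r^* .$$
There are $O(\log(2m/\epsilon))$ scales.

A *rounded interval* of scale $j$ for a server at $x$ is an interval $[a,b]\ni x$ with $a,b\in\epsilon2^j\mathbb Z$ and $b-a\le2^{j+3}$. Its *price* is $\max(x-a,\,b-x)^\alpha$.

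**Lemma 7.1.** *One can choose a rounded interval for each server so that all demands are met and the total price is at most $(1+\epsilon)^{\alpha+1}\mathrm{OPT}$. Conversely, any choice that meets the demands yields a solution whose cost equals its total price.*

*Proof.* Raise all radii of the optimal solution to at least $r^*(\epsilon/m)^{1/\alpha}$. This adds at most $\epsilon\,\mathrm{OPT}$ to the cost. Then extend each interval with radius in $[2^j,2^{j+1})$ outward to the grid $\epsilon2^j\mathbb Z$. Its price is at most $(1+\epsilon)^\alpha$ times its previous cost. For the converse, give each server the radius $\max(x-a,\,b-x)$. ∎

*Proof of Theorem 1.3.* We find a cheapest choice of rounded intervals by a sweep from left to right. The sweep stops at clients, at servers, and at the grid points of each scale $j$ that lie within $2^{j+3}$ of a server.

For each scale $j$ and each of its grid points $y$ within $2^{j+3}$ of the current position, a state stores two counters in $\{0,\dots,m\}$:

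- the number of *waiting* intervals of scale $j$ that began at $y$ and have no server yet;
- the number of intervals of scale $j$ that have a server and will end at $y$.

At a position $x$, we perform the following steps in order.

1. For each scale whose grid contains $x$, choose how many intervals begin at $x$.
2. For each server at $x$, take one waiting interval, choose its right endpoint, and pay its price.
3. For each client at $x$, check that the counters sum to at least its demand.
4. Clear the counters of the intervals that end at $x$.

We discard a state if a waiting interval exceeds its allowed length, or if one remains at the end. Complete runs then correspond to feasible choices of rounded intervals, with the same total price.

A state has $O(\epsilon^{-1}\log(2m/\epsilon))$ counters. A shortest path computation over the states therefore takes time $|I|^{O(1)}(2m)^{O(\epsilon^{-1}\log(2m/\epsilon))}$. The theorem follows from Lemma 7.1 after dividing $\epsilon$ by a constant. ∎
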